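# Guaranteeing the output quality of official statistics under arbitrary concept drift with logarithmically many test sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical institute that publishes a classifier-based proportion in each of $T$ periods has two standard options. It can annotate one test set and assume that the error rates of the classifier stay fixed, which is cheap but unprotected against other forms of concept drift. Or it can annotate a new test set in every period, which is safe but costs $T$ times as much. We determine the least cost of being safe. We require the mean squared error, averaged over the periods, to be at most $\varepsilon^2$ for *every* sequence of populations. We then minimise the number of annotations spent when the drift turns out to be prior probability shift. The minimum is

$$\Big(\sqrt{2/(\pi e)}+o(1)\Big)\,\log\min(T,\varepsilon^{-2})$$

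test sets. It is attained by subjecting the misclassification estimator to a sequential audit in each period. The matching lower bound holds for all production processes, whatever use they make of unlabelled data. If the error rates change an unknown number of times, the cost of the audited process remains minimax optimal up to logarithmic factors. In contrast, annotating the same number of objects in every period costs at least of the order of $\sqrt T$ test sets.

**Keywords:** *Machine learning, output quality, concept drift, annotation cost, sequential analysis*

## 1 Introduction

Classification algorithms allow national statistical institutes (NSIs) to measure phenomena for which no register exists. An algorithm labels every object in a population, and the labels are aggregated into a proportion, the *base rate*. The attraction is that little manual work seems to be needed once the algorithm has been trained.

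The aggregate of imperfect labels is biased, however (Bross, 1954; Forman, 2005). The bias can be corrected with a manually annotated test set (Tenenbein, 1970). When the test set is a random sample from the population of interest, the *calibration estimator* is the best of the usual corrections (Kloos et al., 2020).

In production, the population changes after the test set has been drawn. Meertens, Diks, van den Herik and Takes (2022) studied this problem under *prior probability shift*, where the base rate moves and the error rates of the classifier do not. They showed that the calibration estimator acquires a bias proportional to the drift, whereas the *misclassification estimator* remains consistent. They assumed stable error rates over a short time only, and concluded that NSIs must keep investing in annotation. They also asked what happens under other types of concept drift, whether unlabelled data can help, and whether combining estimators gives robustness. Behind these questions lies a quantitative one: how much annotation does it take to guarantee the quality of a whole series?

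Later work has followed three lines. The first improves estimation under prior probability shift (Kloos, 2021; Lee, Ma and Zhao, 2025), and its guarantees depend on that assumption. The second, prediction-powered inference (Angelopoulos et al., 2023), needs no assumption on drift if each population supplies its own labelled sample. The third studies deployed models. Podkopaev and Ramdas (2022) and Zhang et al. (2026) detect harmful shifts while controlling false alarms. Han, Huang and Wang (2024) and Gafni, Iyengar and Zeevi (2026) track a drifting mean from a given stream of labels. Closest to our question, Ginart, Zhang and Zou (2022) choose when to buy labels and obtain minimax rates, up to logarithms, under a known Lipschitz bound on the drift. We know of no earlier result that gives the annotation cost of a prescribed mean squared error when the drift is unrestricted.

In this paper we find that cost, including its leading constant. A guarantee that is free of assumptions on the drift requires about $0.484\log T$ test sets instead of $T$, provided that prior probability shift in fact holds and $T\le\varepsilon^{-2}$. If prior probability shift fails, the guarantee stands and only the cost increases. The lower bound rests on a new inequality between the expected sample size of a sequential test and its power function (Lemma 2).

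Two known ideas enter the construction. Using many small samples and a few large ones to find discrepancies of unknown size is Levin's work investment strategy (see Goldreich, 2017, and, for a sequential relative, Lee and Valiant, 2021). Stopping a sample so that it survives with a prescribed probability is the reverse martingale technique for Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).

Section 2 defines the problem and the audited process, and states the general bounds. Section 3 applies them to prior probability shift, to changing error rates and to annotation schedules. Section 4 concludes. The proofs are in Appendix A.

## 2 Methods

We measure output quality by the mean squared error and cost by the expected number of annotated objects. Subsection 2.1 states the quality requirement, Subsection 2.2 describes a process that meets it, and Subsection 2.3 bounds the cost from both sides. Logarithms are natural.

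### 2.1 The production process under arbitrary concept drift

In period $t=1,\dots,T$, the population is a distribution $P_t$ of a pair $(X,Y)$. Here $Y\in\{0,1\}$ is the true class. The variable $X$ takes values in any measurable space and is what we observe without annotation, for example a predicted class, a score or a feature vector. Write

$$\alpha_t=P_t(Y=1),\qquad c_t(x)=P_t(Y=1\mid X=x),\qquad \sigma_t^2=\mathbb E_{P_t}\big[c_t(X)(1-c_t(X))\big],$$

and let $\bar\sigma^2=T^{-1}\sum_t\sigma_t^2$. Like Meertens et al. (2022), we neglect finite population effects. Thus the distribution of $X$ is revealed exactly at the start of each period, and each *annotation* in period $t$ yields an independent draw from $P_t$.

A *production process* is any rule, possibly randomised, that annotates objects one at a time and decides after each whether to continue. In period $t$ it stops after an almost surely finite number $\tau_t$ of annotations and publishes a figure $\hat\alpha_t$. It may use everything observed so far. Its *cost* on the sequence $(P_t)$ is $\mathbb E\sum_t\tau_t$. For $0<\varepsilon\le1$, the process is *$\varepsilon$-valid* if

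$$\frac1T\sum_{t=1}^T\mathbb E(\hat\alpha_t-\alpha_t)^2\le\varepsilon^2\qquad\text{for every sequence }P_1,\dots,P_T.\tag{1}$$

No relation between the populations is assumed in (1).

If $X$ is the predicted class, then $\sigma_t^2/n$ is the first-order variance of the calibration estimator with a fresh test set of size $n$. To reach the target with that estimator, an NSI would annotate about $\bar\sigma^2/\varepsilon^2$ objects in every period. We call this amount a *full test set*. Throughout,

$$\Lambda=\log\min(T,\varepsilon^{-2}),\qquad \kappa=\sqrt{2/(\pi e)}=0.4839\ldots$$

### 2.2 The audited production process

The process combines a working model, an audit, and a rule for responding to failed audits.

**The working model.** A *working model* turns a test set from period $s$, together with the unlabelled data up to period $t\ge s$, into a function $\hat c_t$ with values in $[0,1]$. Given the fit, its figure is $\mu_t=\mathbb E_{P_t}\hat c_t(X)$ and its error is $b_t=\alpha_t-\mu_t$. A newly annotated object has *residual* $D=Y-\hat c_t(X)\in[-1,1]$. The residual has mean $b_t$ and variance

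$$v_t\le\sigma_t^2+\|\hat c_t-c_t\|_t^2,\tag{2}$$

where $\|\cdot\|_t$ is the norm of $L^2(P_t)$.

Our main example is the *misclassification model*. Let $X$ be the predicted class, and put $\beta_t=P_t(X=1)$ and $p_{aa,t}=P_t(X=a\mid Y=a)$. With the test set estimates $\hat p_{00}$ and $\hat p_{11}$, set

$$\tilde\alpha_t=\frac{\beta_t+\hat p_{00}-1}{\hat p_{00}+\hat p_{11}-1},\qquad \hat c_t(1)=\frac{\tilde\alpha_t\hat p_{11}}{\beta_t},\qquad \hat c_t(0)=\frac{\tilde\alpha_t(1-\hat p_{11})}{1-\beta_t}.\tag{3}$$

We clip $\hat c_t$ to $[0,1]$ and set it to zero when it is undefined. If $0<\beta_t<1$ and $\tilde\alpha_t\in[0,1]$, then $\mu_t$ equals $\tilde\alpha_t$, the misclassification estimator.

**The audit.** An audit has an intensity $\lambda>0$ and a maximal size $n$. Let $m=\lceil\lambda\rceil$. For residuals $D_1,\dots,D_k$ with $k\ge2m$, let $K_k$ be the average of

$$\prod_{r=1}^m\big(1-D_{i_{2r-1}}D_{i_{2r}}\big)$$

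over all tuples of $2m$ distinct indices in $\{1,\dots,k\}$. This is a nonnegative unbiased estimator of $(1-b_t^2)^m$. Put $g_k=(1-K_k)_+\in[0,1]$.

For $k>2m$, let $\bar g_k$ be the average of the $k$ values of $g_{k-1}$ obtained by leaving out one residual. Since $K_k$ is the average of the corresponding values of $K_{k-1}$, convexity gives $g_k\le\bar g_k$.

If $n<2m$, the audit fails at once. Otherwise it runs as follows.

1. With probability $1-\lambda/m$, close the audit without annotating.
2. If it is still open, annotate $2m$ objects and keep it open with probability $g_{2m}$.
3. For $k=2m+1,\dots,n$, while it is open, annotate one more object and keep it open with probability $g_k/\bar g_k$, where $0/0=0$.

An audit that closes is *passed*. An audit that is open after $n$ objects has *failed*.

**The response.** Fix $0<\eta\le1/4$. Let $\zeta=\varepsilon\sqrt\eta/2$ and $\ell_j=1+\log j$. Let $w_1=1-3\eta$, and $w_j=\eta/(j\ell_j^2)$ for $j\ge2$. Define

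$$\lambda_j=\frac1{w_jT\varepsilon^2},\qquad n_j=\Big\lceil\frac{\ell_j^2}{\eta\zeta^2}\Big\rceil .$$

The *audited process* moves through levels $j=1,2,\dots$, and level 1 starts in period 1. At the start of level $j$, it fits the working model to a new test set of size $n_j$. In every period of that level, it runs an audit with parameters $(\lambda_j,n_j)$ on new annotations.

- If the audit is passed, it publishes $\mu_t$.
- If the audit fails, it annotates $n_j$ further objects and publishes $\mu_t+\bar D$, where $\bar D$ is their mean residual. If $|\bar D|>\zeta$, it also raises an *alarm*, and level $j+1$ starts in the next period.

### 2.3 Theoretical results

The first result is exact for all $T$ and $\varepsilon$, and it asks nothing of the working model.

**Theorem 1.** *For every working model and every $0<\eta\le1/4$, the audited process is $\varepsilon$-valid.*

*Proof.* See Appendix A.

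The cost does depend on the working model. Fix $A\ge1$. Call an interval $I$ of periods *stable* if, for every $s\in I$ and every $n$, the model fitted to $n$ objects from period $s$ satisfies

$$|b_t|\le\zeta/2\quad\text{and}\quad\|\hat c_t-c_t\|_t^2\le\eta\qquad\text{for all }t\in I\text{ with }t\ge s,\tag{4}$$

with probability at least $1-A\exp(-n\zeta^2/A)$. The process knows neither $A$ nor the stable intervals.

**Theorem 2.** *There is a constant $C$, depending only on $A$, with the following properties.*

*(a) If $\{1,\dots,T\}$ is stable, the cost of the audited process is at most*

$$\varepsilon^{-2}\big[\kappa\bar\sigma^2\Lambda+C(\eta\Lambda+\eta^{-2})\big].$$

*(b) If $\{1,\dots,T\}$ can be partitioned into $S$ stable intervals, the cost is at most*

$$C\eta^{-2}\varepsilon^{-2}\,S\ell_S^2(\Lambda+\ell_S^2).$$

*Proof.* See Appendix A.

The leading term in part (a) cannot be reduced by any method.

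**Theorem 3.** *Fix $\sigma_0>0$. On every sequence with $\min_t\sigma_t\ge\sigma_0$, every $\varepsilon$-valid production process has cost at least*

$$(\kappa-o(1))\,\frac{\bar\sigma^2\Lambda}{\varepsilon^2}\qquad\text{as }\Lambda\to\infty.$$

*The term $o(1)$ depends only on $\Lambda$ and $\sigma_0$.*

*Proof.* See Appendix A.

Three observations are in order. First, Theorem 3 holds for each sequence separately. It applies even to a process that was designed with the true sequence in mind, so it measures the cost of verification alone. Second, the alternatives used in its proof leave the distribution of $X$ unchanged, so no monitoring of unlabelled data can avoid this cost. Third, selecting the objects to annotate by their value of $X$ changes only the variance factor in the bound; see the remark after the proof.

## 3 Results

We now apply the theorems to the misclassification model. Call a sequence *$\gamma$-regular* if, for all $t$, the numbers $\alpha_t$, $p_{00,t}$ and $p_{11,t}$ lie in $[\gamma,1-\gamma]$ and $p_{00,t}+p_{11,t}-1\ge\gamma$. Lemma 3 in the appendix shows that such a sequence has $\sigma_t\ge\gamma$. It also shows that, for some $A=A(\gamma)$, an interval is stable if $p_{00,t}$ and $p_{11,t}$ vary by at most $\zeta/A$ on it.

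### 3.1 The cost under prior probability shift

Under prior probability shift, $p_{00,t}$ and $p_{11,t}$ are constant while $\alpha_t$ moves freely. The whole horizon is then stable, and we obtain our main result.

**Theorem 4.** *Let $X$ be the predicted class, fix $\gamma>0$ and let $\Lambda\to\infty$. The audited process with the misclassification model and $\eta=\min(1/4,\Lambda^{-1/3})$ is $\varepsilon$-valid. Uniformly over all $\gamma$-regular sequences that satisfy prior probability shift, its cost is*

$$\Big(\sqrt{2/(\pi e)}+o(1)\Big)\,\frac{\bar\sigma^2}{\varepsilon^2}\,\log\min(T,\varepsilon^{-2}).$$

*No $\varepsilon$-valid process attains a smaller leading constant on any of these sequences.*

*Proof.* Combine Theorems 1, 2(a) and 3 with Lemma 3. ∎

The expected total cost therefore stops growing once $T$ exceeds $\varepsilon^{-2}$. For arbitrary $T$ and $\varepsilon$, the choice $\eta=1/4$ gives a cost of at most $C(1+\Lambda)/\varepsilon^2$.

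### 3.2 The cost under changing error rates

Take $\eta=1/4$ and consider $\gamma$-regular sequences. If the error rates are constant on each of $S$ unknown intervals, Theorem 2(b) gives a cost of $S/\varepsilon^2$ up to logarithmic factors. Proposition 1(c) below shows that the order $S/\varepsilon^2$ is necessary.

The same process handles gradual drift. Let $V=\sum_{t<T}\max_a|p_{aa,t+1}-p_{aa,t}|$ be the total variation of the error rates. Cutting the horizon greedily gives at most $1+AV/\zeta$ stable intervals. The cost is thus at most $\varepsilon^{-2}+V\varepsilon^{-3}$, up to logarithmic factors. The exponent 3 is the one found by Ginart et al. (2022) for monitoring accuracy under Lipschitz drift. Here no bound on the drift has to be supplied, and movements of the base rate do not contribute to $V$.

### 3.3 The preferred annotation schedule

The audit has a simple interpretation. When the model error is negligible and $k$ is large relative to $m$, the proof of Lemma 1 shows that the leading term of $1-K_k$ is a positive multiple of $(\sum_iD_i)^2-\sum_iD_i^2$. To leading order, annotation can continue only while the sample and the model disagree by more than *one standard error*. This square-root boundary is known to be critical for random walks (Blackwell and Freedman, 1964).

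An audit reaches size $k$ with probability about $\kappa\sigma_t^2/(kT\varepsilon^2)$, where $\kappa=\mathbb E(Z^2-1)_+$ for a standard normal $Z$. Summing over $k$ and $t$ produces the logarithm. Most audits are small, and a few are very large. Part (b) of the next result shows that such uneven sizes are necessary.

**Proposition 1.** *Let $\min_t\sigma_t\ge\sigma_0$ and $\varepsilon\le\sigma_0^2/16$. There is a constant $c>0$, depending only on $\sigma_0$, with the following properties.*

*(a) A process whose mean squared error is at most $\varepsilon^2$ in each period, for every sequence, has $\mathbb E\tau_t\ge c/\varepsilon^2$ for all $t$.*

*(b) An $\varepsilon$-valid process satisfies $\max_t\tau_t>c/(\varepsilon^2\sqrt T)$ with probability greater than $1/2$.*

*(c) For each $S\le T$, an $\varepsilon$-valid process has cost at least $cS/\varepsilon^2$ on some sequence that is constant on each of $S$ intervals and whose members are within $O(\varepsilon)$ of $P_1$ in total variation.*

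*Proof.* See Appendix A.

Part (a) explains why (1) is an average over periods. A guarantee for each separate period allows no saving beyond a constant factor. For $T\le\varepsilon^{-2}$, the costs under prior probability shift compare as follows.

| Guarantee under arbitrary drift | Schedule | Cost in full test sets |
|---|---|---|
| In each period | Any | At least of order $T$ |
| On average | Equal sizes in all periods | At least of order $\sqrt T$ |
| On average | Optimal | $(\kappa+o(1))\log T$ |

## 4 Conclusions and Discussion

We have determined the asymptotic annotation cost of guaranteeing the average mean squared error of a series of base rates under arbitrary concept drift. For this criterion, the results answer the three questions of Meertens et al. (2022). Robustness against every type of drift is attainable. Unlabelled data cannot provide it. A combination of the misclassification estimator with an occasional direct estimate provides it at asymptotically minimal cost.

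The results also refine their advice on long-term investment. Annotation must indeed continue after the first test set, but its volume can be far below that of a repeated survey. An NSI needs the capacity to enlarge a small sample at short notice.

Two limitations should be kept in mind. The guarantee concerns the expected error averaged over the series, so an individual figure can be less accurate. Moreover, although validity is exact, the leading constant of the cost is asymptotic and is approached slowly. We have not tuned the lower-order terms, and they may dominate for a short monthly series.

We see three directions for further research. The first is to compute optimal audits for moderate $T$. The second is to find the leading constant for more than two classes. The third is to close the logarithmic gap between Theorem 2(b) and Proposition 1(c).

## A Appendix

The letter $C$ denotes a constant that may change from line to line. It is absolute in Lemma 1 and depends only on $A$ in the proof of Theorem 2. We first analyse a single audit.

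**Lemma 1.** *Run an audit with parameters $\lambda>0$ and $n\ge4$ on independent, identically distributed residuals in $[-1,1]$ with mean $b$ and variance $v$. Let $q$ be its failure probability and $\tau$ its number of annotations. Then*

$$\frac{\lambda b^2}{1+\lambda b^2}\le q\le C\lambda\Big(b^2+\frac1n\Big),\tag{5}$$

$$\mathbb E\tau+nq\le\lambda\big[\kappa v\log_+(n/m)+C(1+nb^2)\big].\tag{6}$$

*Proof.* If $n<2m$, then $q=1$, $\tau=0$ and $\lambda>m-1\ge m/2>n/4$, so the claims hold. Assume $n\ge2m$.

*Survival probability.* Condition on the audit remaining open in step 1. Let $I_k$ indicate that it is open after $k$ objects. Let $\mathcal E_k$ be generated by the unordered sample $D_1,\dots,D_k$ and by $D_{k+1},D_{k+2},\dots$. These $\sigma$-fields decrease in $k$.

We claim that $\mathbb E[I_k\mid\mathcal E_k]=g_k$. This holds for $k=2m$ by construction. If it holds for $k-1$, exchangeability gives

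$$\mathbb E[I_{k-1}\mid\mathcal E_k]=\mathbb E[g_{k-1}\mid\mathcal E_k]=\bar g_k .$$

Multiplying by the $\mathcal E_k$-measurable probability $g_k/\bar g_k$ proves the claim. Consequently,

$$q=\frac\lambda m\,\mathbb Eg_n,\qquad \mathbb E\tau=\frac\lambda m\Big(2m+\sum_{k=2m}^{n-1}\mathbb Eg_k\Big).\tag{7}$$

Since $(1-b^2)^{m-1}\le1/(1+(m-1)b^2)$, we have

$$\mathbb Eg_n\ge1-(1-b^2)^m\ge\frac{mb^2}{1+(m-1)b^2}.$$

As $m-1<\lambda$, the lower bound in (5) follows.

*Expansion of $g_k$.* We next show that

$$\mathbb Eg_k\le\frac{\kappa vm}{k}+C\Big[mb^2+\frac{m|b|}{\sqrt k}+\Big(\frac mk\Big)^{3/2}\Big].\tag{8}$$

Since $g_k\le1$, we may assume $mb^2\le1$ and $k\ge44m$. Write $(1-x^2)^m=\sum_{r=0}^{2m}d_r(x-b)^r$. Let $U_r$ be the average of all products of $r$ distinct members of $D_1-b,\dots,D_k-b$, with $U_0=1$. Substituting $D_i=b+(D_i-b)$ in the definition of $K_k$ gives its Hoeffding decomposition:

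$$K_k=\sum_{r=0}^{2m}d_rU_r,\qquad \mathbb EU_r^2=v^r\binom kr^{-1}\le\Big(\frac rk\Big)^r\quad(r\ge1).$$

Differentiation gives $0\le1-d_0\le mb^2$, $|d_1|\le2m|b|$ and $|d_2+m|\le3m^2b^2$.

On the complex circle $|z-b|^2=r/(4m)$ we have $|1-z^2|^m\le\exp(m|z|^2)\le\exp(2+r/2)$. Cauchy's estimate therefore gives $|d_r|\le e^2(4em/r)^{r/2}$. Hence $\mathbb E|d_rU_r|\le e^2(11m/k)^{r/2}$, and these bounds sum over $r\ge3$ to at most $C(m/k)^{3/2}$. It follows that

$$\mathbb Eg_k\le m\,\mathbb E(U_2)_++2mb^2+\frac{2m|b|}{\sqrt k}+C\Big(\frac mk\Big)^{3/2}.$$

Put $W=k^{-1/2}\sum_i(D_i-b)$. Then $(k-1)U_2=W^2-k^{-1}\sum_i(D_i-b)^2$, and the last average is within $C/\sqrt k$ of $v$ in $L^1$. The case $v=0$ is trivial. For $v>0$, the mean central limit theorem (Goldstein, 2010) bounds the Wasserstein-1 distance between $W$ and $N(0,v)$ by

$$\frac{\mathbb E|D_1-b|^3}{v\sqrt k}\le\frac2{\sqrt k}.$$

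The function $x\mapsto\min(x^2,v)$ is 2-Lipschitz. So, for a standard normal $Z$,

$$\mathbb E(W^2-v)_+=v-\mathbb E\min(W^2,v)\le v\,\mathbb E(Z^2-1)_++\frac4{\sqrt k}=\kappa v+\frac4{\sqrt k}.$$

Thus $\mathbb E(U_2)_+\le\kappa v/k+Ck^{-3/2}$, which proves (8).

Finally, insert (8) in (7). Use $\sum_{k=2m}^{n-1}1/k\le\log(n/m)$, $\sum_{k\ge2m}(m/k)^{3/2}\le Cm$ and $2|b|\sqrt n\le1+nb^2$. This gives the upper bound in (5), and then (6). ∎

**Proof of Theorem 1.** Condition on everything before the audit in period $t$. Let $j=j(t)$ be the current level, $q_t$ the probability that the audit fails, and $a_t$ the probability of an alarm. The figure $\mu_t+\bar D$ is unbiased, with variance at most $1/n_j\le\eta\zeta^2$. So the conditional mean squared error is at most

$$(1-q_t)b_t^2+q_t\eta\zeta^2 .$$

If $|b_t|<2\zeta$, this is at most $4\zeta^2$. If $|b_t|\ge2\zeta$, Chebyshev's inequality for $\bar D$ gives

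$$a_t\ge(1-\eta)q_t,\tag{9}$$

while (5) gives $(1-q_t)b_t^2\le q_t/\lambda_j$. In both cases, the conditional mean squared error is at most $4\zeta^2+a_t/((1-\eta)\lambda_j)$.

Each level has at most one alarm. Also $\sum_{j\ge2}1/(j\ell_j^2)\le\int_1^\infty dx/(x(1+\log x)^2)=1$. Therefore

$$\mathbb E\sum_t\frac{a_t}{\lambda_{j(t)}}\le\sum_j\frac1{\lambda_j}\le(1-2\eta)T\varepsilon^2 .$$

The total mean squared error is thus at most $\big(\eta+\frac{1-2\eta}{1-\eta}\big)T\varepsilon^2\le T\varepsilon^2$. ∎

**Proof of Theorem 2.** The definitions give

$$n_j\le\frac{8\ell_j^2}{\eta^2\varepsilon^2},\qquad \frac1{\varepsilon^2}\le T\lambda_j\le\frac{j\ell_j^2}{\eta\varepsilon^2},\qquad \log_+\frac{n_j}{\lceil\lambda_j\rceil}\le\Lambda+\frac{C\ell_j^2}\eta.\tag{10}$$

*Cost of one period.* At level $j$, the conditional expected cost of the audit and of the sample that follows a failure is at most

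$$\lambda_j\big(\kappa v_t\Lambda+C\ell_j^2/\eta\big)+Cn_ja_t.\tag{11}$$

If $|b_t|<2\zeta$, this follows from (6) and (10), because $n_jb_t^2\le8\ell_j^2/\eta$. Otherwise, note that the cost never exceeds $2n_j$. We may therefore replace the term $C\lambda_jn_jb_t^2$ in (6) by $Cn_j\min(1,\lambda_jb_t^2)$. By (5) and (9), $\min(1,\lambda_jb_t^2)\le2q_t\le3a_t$, which proves (11).

Let $J$ be the level in period $T$. Sum (11), add the test sets used for fitting, and recall that each level has at most one alarm. The total cost is at most $\mathbb E\Gamma$, where

$$\Gamma=\sum_t\lambda_{j(t)}\big(\kappa v_t\Lambda+C\ell_{j(t)}^2/\eta\big)+C\sum_{j\le J}n_j\le C\eta^{-2}\varepsilon^{-2}J\ell_J^2(\Lambda+\ell_J^2).\tag{12}$$

*Number of levels.* Call a level *false* if it ends with an alarm in the stable interval in which it began. Given that level $j$ begins, its fit violates (4) with probability at most $A\exp(-\ell_j^2/(A\eta))$.

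If the fit satisfies (4), then (5) gives $q_t\le C\lambda_j\zeta^2$ in each period of the level that lies in that interval. By Hoeffding's inequality, a failure in such a period leads to an alarm with probability at most $2\exp(-n_j\zeta^2/8)$. Since $T\lambda_j\zeta^2\le j\ell_j^2$, level $j$ is reached and false with probability at most

$$Ae^{-\ell_j^2/(A\eta)}+Cj\ell_j^2e^{-\ell_j^2/(8\eta)}\le Ce^{-\ell_j^2/(C\eta)}.$$

A level that ends with an alarm and is not false straddles a boundary between stable intervals. There are at most $S-1$ such levels. Hence, if $J\ge k\ge2S$, one of the levels $k-S,\dots,k-1$ is false. Their indices are at least $k/2$, so

$$\mathbb P(J\ge k)\le Ck\,e^{-\ell_k^2/(C\eta)}\qquad(k\ge2S).$$

This bound decays faster than any power of $k$ and any power of $\eta$. With (12), it yields

$$\mathbb E[\Gamma;\,J\ge2S]\le C\eta(\Lambda+1)\varepsilon^{-2}.\tag{13}$$

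Applying (12) on the event $J<2S$ now proves part (b).

For part (a), take $S=1$. By (13), it remains to consider the event $J=1$. For the fit made at level 1, (2) and (4) give

$$\mathbb Ev_t\le\sigma_t^2+\eta+Ae^{-1/(A\eta)}\le\sigma_t^2+C\eta .$$

Moreover, $\lambda_1\le(1+12\eta)/(T\varepsilon^2)$ and $n_1\le8\eta^{-2}\varepsilon^{-2}$. Hence

$$\mathbb E[\Gamma;\,J=1]\le\varepsilon^{-2}\big[\kappa\bar\sigma^2\Lambda+C(\eta\Lambda+\eta^{-2})\big].\qquad∎$$

The proof of Theorem 3 needs the following lemma. It says that the sampling costs of detecting alternatives of different sizes add up.

**Lemma 2.** *For every $M\ge1$ and $0<\eta<\kappa$, there are $H\ge2$ and $0<\theta_0\le1/(2M)$ with the following property. Let $\xi_1,\xi_2,\dots$ be martingale differences with $|\xi_i|\le M$ and conditional variance 1, and let $\tau$ be an almost surely finite stopping time. Put*

$$L_k(\theta)=\prod_{i\le k}(1+\theta\xi_i),\qquad \nu=\tau\wedge\inf\{k:L_k(\theta)\ge H\},\qquad p(\theta)=\mathbb E[L_\nu(\theta);\,L_\nu(\theta)\ge H].$$

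*Then*

$$\mathbb E\tau\ge(\kappa-\eta)\int_{-\theta_0}^{\theta_0}\frac{p(\theta)}{|\theta|^3}\,d\theta .$$

Here $p(\theta)$ is the probability, under the alternative $\theta$, that the likelihood ratio reaches $H$ by the time sampling stops.

*Proof.* Let $\psi(y)=1/(\pi\sqrt{2y-1})$ for $y>1/2$, and $\psi(y)=0$ otherwise. This function satisfies

$$2\int\psi(y)e^{-y}\,dy=\kappa,\qquad \int_{1/2}^s\frac{\psi(y)\sqrt s}{y\sqrt{s-y}}\,dy=1\quad(s>1/2).\tag{14}$$

The first identity is a gamma integral. The second follows from $\int_a^s dy/(y\sqrt{(y-a)(s-y)})=\pi/\sqrt{as}$.

*A pathwise bound.* We claim that, for every $k$ and every realisation,

$$\int_{-\theta_0}^{\theta_0}\psi(\log L_k(\theta))\,\frac{d\theta}{|\theta|}\le\frac{1+M\theta_0}{1-M\theta_0}.\tag{15}$$

Let $u(\theta)=\log L_k(\theta)$ and $Q=\sum_{i\le k}\xi_i^2$. If $Q=0$, the integral vanishes. Otherwise $u(0)=0$ and $a_1\le-u''\le a_2$ on $[-\theta_0,\theta_0]$, where $a_1=Q/(1+M\theta_0)^2$ and $a_2=Q/(1-M\theta_0)^2$. Extend $u$ to a $C^2$ function on $\mathbb R$ with the same bounds, and let $s$ be its maximum. We may assume $s>1/2$ and, by symmetry, that the maximiser is positive.

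Each $y\in(0,s)$ is attained at two points $0<\theta_-(y)<\theta_+(y)$. Along either monotone branch of $u$, the derivative of $(u')^2$ with respect to $u$ is $2u''$. So

$$2a_1(s-y)\le u'(\theta_\pm(y))^2\le2a_2(s-y).$$

Integrating $1/|u'|$ along the branches, starting from $\theta=0$, gives $\theta_\pm(y)\ge\sqrt{2/a_2}\,(\sqrt s\pm\sqrt{s-y})$. Therefore

$$\sum_\pm\frac1{\theta_\pm(y)\,|u'(\theta_\pm(y))|}\le\sqrt{\frac{a_2}{a_1}}\;\frac{\sqrt s}{y\sqrt{s-y}}.$$

Substituting $y=u(\theta)$ on each branch and using (14) proves (15).

*A convex test function.* Choose a continuous $\phi\ge0$ with compact support in $(1/2,\infty)$, such that $\phi<\psi$ on $(1/2,\infty)$ and $\kappa':=2\int\phi(y)e^{-y}dy>\kappa-\eta/3$. Let $f$ vanish on $[0,1]$ and satisfy $f''(x)=2\phi(\log x)/x^2$. Then $f\ge0$, and $f'(x)=\kappa'$ for large $x$. Choose $H\ge2$ such that $f(x)\ge(\kappa-2\eta/3)x$ for all $x\ge H$.

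On a compact neighbourhood of the support of $\phi$ in $(1/2,\infty)$, the difference $\psi-\phi$ is bounded away from zero. Hence, if $\theta_0$ is small enough,

$$\frac{\phi(y+\log(1+z))}{(1+z)^2}\le\psi(y)\qquad\text{for all }y\in\mathbb R\text{ and }|z|\le M\theta_0 .$$

Taylor's theorem then gives

$$f(L_{k+1})\le f(L_k)+f'(L_k)L_k\theta\xi_{k+1}+\psi(\log L_k)\,\theta^2\xi_{k+1}^2 .$$

Sum over $k<\nu\wedge N$, take expectations and let $N\to\infty$. By Fatou's lemma,

$$(\kappa-2\eta/3)\,p(\theta)\le\mathbb Ef(L_\nu(\theta))\le\theta^2\,\mathbb E\sum_{k=0}^{\tau-1}\psi(\log L_k(\theta)).$$

Divide by $|\theta|^3$, integrate, and apply (15). This gives

$$(\kappa-2\eta/3)\int_{-\theta_0}^{\theta_0}\frac{p(\theta)}{|\theta|^3}\,d\theta\le\frac{1+M\theta_0}{1-M\theta_0}\,\mathbb E\tau .$$

The lemma follows once $\theta_0$ is small enough. ∎

**Proof of Theorem 3.** Expectations refer to the given sequence $(P_t)$. Let $\mathcal F_t$ contain the randomisation of the process and all observations up to the end of period $t$. We may assume that the cost is at most $\Lambda/\varepsilon^2$, since otherwise there is nothing to prove.

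Fix $0<\eta<1/4$. Take $H$ and $\theta_0$ from Lemma 2 with $M=1/\sigma_0$, and put $K=\eta^{-1}\log((1+2\eta)/\eta)$. We consider shifts $\Delta$ with

$$\varepsilon\Lambda\le|\Delta|\le\varepsilon e^{\Lambda/2}/\Lambda .\tag{16}$$

For these, $|\Delta|\le1/\Lambda$ and $G:=T\varepsilon^2/\Delta^2\ge\Lambda^2$. All error terms below are uniform in $\Delta$, the process and the sequence.

*Step 1: invisible perturbations.* Let $\xi=(Y-c_t(X))/\sigma_t$ and $\theta_t=\Delta/\sigma_t$. For large $\Lambda$ we have $|\theta_t|\le\theta_0$. Define $P_t^\Delta$ by

$$dP_t^\Delta=(1+\theta_t\xi)\,dP_t.\tag{17}$$

This distribution has the same law of $X$ as $P_t$, and its base rate is $\alpha_t+\Delta$.

Apply the definitions of Lemma 2 to the annotations of period $t$, conditionally on $\mathcal F_{t-1}$. Write $L^{(t)}$ for $L_\nu(\theta_t)$ and $p_t(\Delta)$ for the conditional value of $p(\theta_t)$. The stopped martingale is bounded and its increments are orthogonal, so

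$$\mathbb E[L^{(t)}\mid\mathcal F_{t-1}]=1,\qquad \mathbb E(L^{(t)}-1)^2\le H^2\theta_t^2\,\mathbb E\tau_t.\tag{18}$$

On the event $L^{(t)}<H$, the variable $L^{(t)}$ is the likelihood ratio of all annotations made in period $t$.

*Step 2: sparse drift.* Put

$$\rho_t=\frac{K\sigma_t^2\varepsilon^2}{\bar\sigma^2\Delta^2},\qquad\text{so that}\qquad\max_t\rho_t=O(\Lambda^{-2}),\qquad\sum_t\rho_t=KG .$$

Fix a starting period $s$. Independently for each $t\ge s$, replace $P_t$ by $P_t^\Delta$ with probability $\rho_t$. By (1), the expected total squared error under this mixture is at most $T\varepsilon^2$. Define

$$R_t=1-\rho_t+\rho_tL^{(t)}\mathbf 1\{L^{(t)}<H\},\qquad Z_{s,t}=\prod_{r=s}^{t-1}R_r .$$

Then $\mathbb E[R_t\mid\mathcal F_{t-1}]=1-\rho_tp_t(\Delta)$, and $Z_{s,t}$ is a lower bound for the likelihood ratio of the mixture on $\mathcal F_{t-1}$.

Write $x=\hat\alpha_t-\alpha_t$. The mean squared error in period $t\ge s$ under the mixture is at least

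$$\mathbb E\Big[Z_{s,t}\,\mathbf 1\{L^{(t)}<H\}\big((1-\rho_t)x^2+\rho_tL^{(t)}(x-\Delta)^2\big)\Big].$$

When $L^{(t)}<H$, the minimum over $x$ of the inner bracket is at least $\Delta^2\rho_tL^{(t)}/(1+2\rho_tH)$. Summing over $t$ gives

$$\sum_{t=s}^T\rho_t\,\mathbb E\big[Z_{s,t}(1-p_t(\Delta))\big]\le(1+o(1))G .$$

The terms $\rho_t\mathbb E[Z_{s,t}p_t(\Delta)]=\mathbb EZ_{s,t}-\mathbb EZ_{s,t+1}$ sum to at most 1, and $G\to\infty$. Hence

$$\sum_{t=s}^T\rho_t\,\mathbb EZ_{s,t}\le(1+o(1))G\qquad\text{for every }s.\tag{19}$$

*Step 3: validity forces detection.* Let $h_t=\rho_t\mathbb Ep_t(\Delta)$. Since $H\ge2$, we have $(R_t-1)^2\le\rho_t^2(L^{(t)}-1)^2$. By (16), $\rho_t^2\theta_t^2=O(\varepsilon^2/\Lambda^2)$. So (18) and the assumed bound on the cost give

$$\sum_t\mathbb E(R_t-1)^2=O(1/\Lambda).$$

Now $\log R\ge(R-1)-(R-1)^2$ for $R\ge1/2$. Jensen's inequality therefore gives

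$$\mathbb EZ_{s,t}\ge\exp\Big(\sum_{r=s}^{t-1}\mathbb E\log R_r\Big)\ge(1-o(1))\exp\Big(-\sum_{r=s}^{t-1}h_r\Big).$$

Define $G_{T+1}=\eta G$ and $G_s=\rho_s+e^{-h_s}G_{s+1}$ for $s\le T$. Unrolling this recursion and using (19) shows that $G_s\le(1+2\eta)G$ for all $s$, once $\Lambda$ is large. Solving the recursion for $h_s$ gives

$$h_s=\log\frac{G_{s+1}}{G_s}-\log\Big(1-\frac{\rho_s}{G_s}\Big)\ge\log\frac{G_{s+1}}{G_s}+\frac{\rho_s}{(1+2\eta)G}.$$

The logarithms telescope, so

$$\sum_sh_s\ge\frac K{1+2\eta}-\log\frac{1+2\eta}\eta\ge(1-3\eta)K .$$

By the definition of $\rho_t$, this means that every $\Delta$ in the range (16) satisfies

$$\sum_t\sigma_t^2\,\mathbb Ep_t(\Delta)\ge(1-3\eta)\frac{\bar\sigma^2\Delta^2}{\varepsilon^2}.\tag{20}$$

*Step 4: adding the scales.* Apply Lemma 2 in each period, substitute $\theta=\Delta/\sigma_t$ and restrict the integral to the range (16), which contains both signs of $\Delta$. By (20),

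$$\sum_t\mathbb E\tau_t\ge(\kappa-\eta)\int\sum_t\sigma_t^2\,\mathbb Ep_t(\Delta)\,\frac{d\Delta}{|\Delta|^3}\ge(\kappa-\eta)(1-3\eta)\frac{\bar\sigma^2}{\varepsilon^2}\,(\Lambda-4\log\Lambda).$$

Since $\eta$ was arbitrary, the theorem follows. ∎

*Remark.* Suppose that the process may choose the value of $X$ for each annotation, and that $c_t$ is uniformly bounded away from 0 and 1. Take $\xi=(Y-c_t(X))/\sqrt{c_t(X)(1-c_t(X))}$ in (17). This variable has conditional mean 0 and variance 1 for every choice of $X$. The same proof then applies with $\sigma_t$ replaced by $\mathbb E_{P_t}\sqrt{c_t(X)(1-c_t(X))}$.

The next lemma was used in Section 3.

**Lemma 3.** *A $\gamma$-regular sequence has $\sigma_t\ge\gamma$. There is a constant $A=A(\gamma)$ such that every interval on which $p_{00,t}$ and $p_{11,t}$ vary by at most $\zeta/A$ is stable for the misclassification model.*

*Proof.* Omitting the index $t$, direct calculation gives

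$$\sigma^2=\frac{\alpha(1-\alpha)}{\beta(1-\beta)}\big[\alpha p_{11}(1-p_{11})+(1-\alpha)p_{00}(1-p_{00})\big]\ge4\gamma^2(1-\gamma)^2\ge\gamma^2 .$$

Next, $\beta_t\in[\gamma,1-\gamma]$. On the set where $\hat p_{00}+\hat p_{11}-1\ge\gamma/2$, the map $(\hat p_{00},\hat p_{11})\mapsto\hat c_t$ in (3) is therefore Lipschitz, with a constant depending only on $\gamma$. It sends $(p_{00,t},p_{11,t})$ to $c_t$. So there is $r=r(\gamma)>0$ such that $\max_a|\hat p_{aa}-p_{aa,t}|\le2r\zeta$ implies $\max_x|\hat c_t(x)-c_t(x)|\le\zeta/2$. The latter implies both inequalities in (4).

Apply Hoeffding's inequality to the four cell frequencies of a test set from period $s$, using $\alpha_s\in[\gamma,1-\gamma]$. For $A$ large enough, it gives $\max_a|\hat p_{aa}-p_{aa,s}|\le r\zeta$ with probability at least $1-A\exp(-n\zeta^2/A)$. Taking also $A\ge1/r$ completes the proof. ∎

**Proof of Proposition 1.** We apply standard testing arguments (see Tsybakov, 2009, Chapter 2) to the perturbations (17). For $|\Delta|\le8\varepsilon$ we have $|\theta_t\xi|\le1/2$. This gives $\mathrm{KL}(P_t,P_t^\Delta)\le\theta_t^2$ and $\mathrm{KL}(P_t^\Delta,P_t^{-\Delta})\le8\theta_t^2$.

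(a) Perturb period $t$ alone, with $\Delta=8\varepsilon$. The event $|\hat\alpha_t-\alpha_t|<4\varepsilon$ has probability at least $15/16$ under the given sequence and at most $1/16$ under the perturbed one. Pinsker's inequality and the chain rule give $\theta_t^2\,\mathbb E\tau_t\ge1$.

(b) Let $n=\lfloor c/(\varepsilon^2\sqrt T)\rfloor$, and suppose that $E=\{\max_t\tau_t\le n\}$ has probability at least $1/2$. Perturb each period by $\pm4\varepsilon$, with independent fair signs. Draw the first $n$ annotations of each period in advance. Together with the randomisation, these data determine the event $E$ and the figures published on it.

The $\chi^2$-divergence of the law of these data under the mixture from their law under $(P_t)$ is

$$\prod_t\frac{(1+\theta_t^2)^n+(1-\theta_t^2)^n}2-1\le\exp\Big(\frac{n^2}2\sum_t\theta_t^4\Big)-1 .$$

For small $c$, the event $E$ thus has probability at least $1/4$ under the mixture.

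Let $m_t$ be the posterior mean of the sign in period $t$, given these data. The mixture expectation of $|m_t|$ is the total variation distance between the two $n$-fold perturbed laws. It is at most $((1+\theta_t^2)^n-1)^{1/2}$, which is at most $1/8$ for small $c$. The posterior variance of the base rate is $16\varepsilon^2(1-m_t^2)$. So every period has mean squared error at least $16\varepsilon^2(1/4-1/8)=2\varepsilon^2$ under the mixture, contradicting (1).

(c) Divide the horizon into $S$ intervals of length at least $T/(2S)$. On each, use $P_1^{\pm4\varepsilon}$ with an independent fair sign. Suppose that the cost, averaged over the signs, is below $cS/\varepsilon^2$. Then at least half of the intervals receive at most $2c/\varepsilon^2$ annotations on average.

Flip the sign of such an interval, and consider the law of the observations up to its end. For small $c$, the chain rule and Pinsker's inequality show that this law changes by at most $1/2$ in total variation, on average over the other signs. Each period in the interval then has average mean squared error at least $(4\varepsilon)^2/2=8\varepsilon^2$. These intervals contain at least $T/4$ periods, contradicting (1). ∎
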